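# THE SCALING EXPONENTS FOR WHICH THE LAGRANGIAN TRANSFORMATION METHOD CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In R. Polyak's Lagrangian Transformation (LT) method, the constraint with multiplier $\lambda_i$ has the scaling parameter $k\lambda_i^{-2}$. We determine which powers $k\lambda_i^{-p}$ could be used instead, with $k>0$ fixed and exact minimization. The answer is the same for every transformation $\psi$ in Polyak's class $\Psi$ and every $k$.

The dual values converge to the optimal value on all smooth convex problems with a nonempty bounded solution set and a Slater point if and only if $p\le 0$ or $p\ge 2$. For objectives with bounded level sets the condition becomes $p<1$ or $p\ge2$. In the counterexamples a $C^\infty$ convex function is minimized over an orthant, and the solution is unique and nondegenerate. The method fails from an open set of initial multipliers.

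For $1<p<2$, objectives with bounded level sets, and $\psi'(t)$ of exact order $t^{-\alpha}$ at $+\infty$, the number $q$ of constraints decides. The dual values always converge to the optimal value if $(2-p)(1+\alpha(p-1))^{q-2}<1$, and they may fail to do so if this number exceeds one.

**Keywords.** Lagrangian transformation, scaling parameters, interior prox, multipliers method.

## 1. Introduction

The Lagrangian Transformation [10] replaces each term $\lambda_ic_i(x)$ of the Lagrangian by $k_i^{-1}\psi(k_i\lambda_ic_i(x))$. Here $\psi$ belongs to a class $\Psi$ of smooth concave functions that behave quadratically on the negative axis. The scaling parameters $k_i$ are free, and in [10] they are tied to the multipliers by $k_i=k\lambda_i^{-2}$. Why the square? To answer this question we consider the rule
$$k_i=k\lambda_i^{-p},\qquad p\in\mathbb R,$$
with fixed $k>0$ and exact unconstrained minimization. We call the resulting method LT$_p$.

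Three parts of this family have been studied separately. For $p\ge2$ convergence is known; see [10] and, for closely related classes of methods, [1], [2], [4], [14]. The case $p=0$ appears in [9], [11], where the analysis centers on the logarithmic transformation and its Bregman distance. The case $p=1$ is nonlinear rescaling with one scaling parameter. Its general convergence theory (see [7], [12], [16]) uses conditions on the kernel that force $\psi'$ to grow at least exponentially on the negative axis, and so it excludes $\Psi$. Recent results on Bregman methods (see [5], [8]) do not cover the family either, because its dual distance is in general not of Bregman type.

We say that the method *converges in value* if the dual values tend to the optimal value. All problems below are smooth and convex, with a nonempty bounded solution set and a Slater point. For every $\psi\in\Psi$ and $k>0$ we obtain three results.

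First, LT$_p$ converges in value on all such problems exactly when $p\le0$ or $p\ge2$. Thus the rules of [11] and [10] are the two endpoints of an interval in which every other rule can fail.

Second, if the objective is required to have bounded level sets, the interval of failure shrinks to $1\le p<2$.

Third, suppose that the objective has bounded level sets, $1<p<2$, and $\psi'$ decays like a power. Then there is an explicit critical number of constraints. For example, with the quadratically extrapolated logarithmic transformation and $p=1.99$, the method converges in value whenever there are at most eight constraints, and it can fail with nine.

The thresholds have different causes. For $p\ge2$, a fixed constraint violation lifts an arbitrarily small multiplier to a fixed level in one step. For $1\le p<2$ it lifts $\lambda_i$ only to the order $\lambda_i^{2-p}$. Enough steps with positive slack undo this gain, so the constraints can take turns at being violated. For $p<1$ the quantity $\lambda_i^{p-1}$ adds up the values of the constraint, as long as the argument of $\psi$ is small. Dual ascent makes this argument small if $p\le0$. If $0<p<1$, the primal iterates can keep it away from zero by going to infinity.

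Some tools come from earlier work. Averaging the primal iterates follows [17]. The sign argument in Lemma 3.2 is related to the bounds on scaled projections in [15]. Smooth convex functions were built around prescribed oscillations, for other purposes, in [3], [6].

Section 2 fixes the assumptions, and Section 3 describes LT$_p$. Section 4 proves convergence, and Section 5 constructs the counterexamples. Section 6 gives the classification and the critical number of constraints. Section 7 lists what remains open.

## 2. Statement of the problem and basic assumptions

We consider
$$f^*=\min\{f(x)\mid x\in\mathbb R^n,\ c_i(x)\ge0,\ i=1,\dots,q\},\tag{P}$$
where $f$ and all $-c_i$ are convex and continuously differentiable on $\mathbb R^n$. As in [10], we always assume:

**A:** The solution set $X^*$ is nonempty and bounded.

**B:** There is $\hat x$ with $c_i(\hat x)>0$ for all $i$.

Some statements use the stronger assumption

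**A′:** The level sets of $f$ are bounded.

Let $c=(c_1,\dots,c_q)$, $L(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle$ and $d(\lambda)=\inf_xL(x,\lambda)$. The function $d$ is concave and upper semicontinuous. By **B**, its maximum over $\mathbb R^q_+$ equals $f^*$ and is attained at some $\lambda^*$.

Norms are Euclidean, $e=(1,\dots,1)$, and $C$ denotes positive constants that do not depend on the step. Standard facts on convex functions can be found in [13].

## 3. Lagrangian transformation with power scaling

Every $\psi\in\Psi$ is twice continuously differentiable on $\mathbb R$ and has the following properties, with positive constants $a,m,M$:

$1^0$. $\psi(0)=0$;

$2^0$. $\psi'>0$, $\psi'(0)=1$, and $\psi'(t)\le at^{-1}$ for $t\ge1$;

$3^0$. $-m^{-1}\le\psi''(t)<0$ for all $t$;

$4^0$. $\psi''(t)\le-M^{-1}$ for $t\le0$.

The remaining conditions in [10] will not be needed. From $2^0$–$4^0$ we have
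$$1+t/M\le\psi'(-t)\le1+t/m,\qquad t\ge0.\tag{3.1}$$

For $k_i=k\lambda_i^{-p}$ the LT and the multiplier update are
$$\mathcal L(x,\lambda)=f(x)-k^{-1}\sum_{i=1}^q\lambda_i^p\,\psi\big(k\lambda_i^{1-p}c_i(x)\big),\qquad U(u,c)=u\,\psi'(ku^{1-p}c).$$
Starting from $\lambda^0\in\mathbb R^q_{++}$, the method LT$_p$ computes
$$x^s\in\operatorname{Argmin}_x\mathcal L(x,\lambda^{s-1}),\qquad \lambda_i^s=U\big(\lambda_i^{s-1},c_i(x^s)\big),\qquad s\ge1.\tag{3.2}$$
Its dual form is the interior prox with the distance $\sum_i v_i^p\varphi(u_i/v_i)$, where $\varphi=-\psi^*$. We write
$$c^s=c(x^s),\qquad t_i^s=k(\lambda_i^{s-1})^{1-p}c_i^s.$$
Convergence in value on (P) means that $d(\lambda^s)\to f^*$ for every $\lambda^0$ and every choice of the minimizers.

**Lemma 3.1.** *Let* **A** *and* **B** *hold, and let $p\in\mathbb R$. Then:*

*1) the method is well defined, all $\lambda_i^s$ are bounded by some $\Lambda$, and $d(\lambda^s)$, $s\ge1$, is nondecreasing with a limit $\bar d\le f^*$;*

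*2) $|c_i^s|\,|\lambda_i^s-\lambda_i^{s-1}|\to0$ for every $i$;*

*3) both $\lambda_i^{s-1}$ and $\lambda_i^s$ tend to zero along any subsequence on which $|c_i^s|$ is bounded away from zero; consequently $\lambda_i^sc_i^s=o(1+|c_i^s|)$;*

*4) under* **A′** *the sequence $\{x^s\}$ is bounded.*

*Proof.* 1) Consider a ray starting at a point of $X^*$. If some $c_i$ decreases somewhere on the ray, then it eventually decreases at least linearly. By $4^0$ its term in $\mathcal L$ grows at least quadratically, while the other terms have affine lower bounds. Otherwise the ray is feasible, and $f$ grows at least linearly on it by **A**. The other terms are then sublinear, because $\psi'(t)\to0$ as $t\to\infty$. So the convex function $\mathcal L(\cdot,\lambda)$ tends to $+\infty$ on every such ray, and it has a minimizer.

Since $\nabla_xL(x^s,\lambda^s)=\nabla_x\mathcal L(x^s,\lambda^{s-1})=0$, we have
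$$d(\lambda^s)=f(x^s)-\langle\lambda^s,c^s\rangle,\tag{3.3}$$
$$d(\lambda)\le d(\lambda^s)-\langle c^s,\lambda-\lambda^s\rangle\qquad\forall\lambda\in\mathbb R^q_+.\tag{3.4}$$
The numbers $c_i^s$ and $\lambda_i^{s-1}-\lambda_i^s$ have the same sign. Hence
$$d(\lambda^s)-d(\lambda^{s-1})\ge\sum_i|c_i^s|\,|\lambda_i^s-\lambda_i^{s-1}|,\qquad s\ge2.\tag{3.5}$$
The multipliers are bounded because $d(\lambda^1)\le d(\lambda^s)\le f(\hat x)-\langle\lambda^s,c(\hat x)\rangle$.

2) This follows from (3.5) and $d(\lambda^s)\le f^*$.

3) Along such a subsequence $\lambda_i^s-\lambda_i^{s-1}\to0$. Suppose that $\lambda_i^{s-1}$ were bounded away from zero on a further subsequence. Then so would be $|t_i^s|$, and therefore also $|\lambda_i^s-\lambda_i^{s-1}|=\lambda_i^{s-1}|\psi'(t_i^s)-1|$. This is a contradiction.

4) By **A′** and convexity, $f(x)\ge\varepsilon\|x\|-C$ for some $\varepsilon>0$. By concavity, $c_i(x)\le C(1+\|x\|)$. From (3.3) and 3) we obtain
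$$\varepsilon\|x^s\|-C\le f^*+\sum_i\lambda_i^s\max\{c_i^s,0\}=f^*+o(1+\|x^s\|).$$
Hence $\{x^s\}$ is bounded. □

Without **A′** the primal sequence can be unbounded. The next lemma serves as a substitute for boundedness.

**Lemma 3.2.** *Under* **A** *and* **B** *there are $z\in\mathbb R^q_+$ and $\eta>0$ such that*
$$\langle z,c^s\rangle\le C-\eta\|c^s\|\quad\text{for all large }s.\tag{3.6}$$

*Proof.* Let $D=\{\lambda\in\mathbb R^q_+: d(\lambda)>-\infty\}$. Let $V$ be the subspace parallel to its affine hull, and let $P_V$ be the orthogonal projection onto $V$. Take $z$ in the relative interior of $D$. There is $\varepsilon>0$ such that $z+v\in D$ and $d(z+v)\ge d(z)-1$ whenever $v\in V$ and $\|v\|\le\varepsilon$. Apply (3.4) to these points and use Lemma 3.1:
$$\langle z,c^s\rangle+\varepsilon\|P_Vc^s\|\le f^*-d(z)+1+o(1+\|c^s\|).$$

It remains to show that $\|c^s\|\le C\|P_Vc^s\|$ for $s\ge2$. The vector $\lambda^{s-1}-\lambda^s\in V$ has the same sign pattern as $c^s$. For each of the finitely many patterns that occur, fix one vector $v\in V$ with that pattern, scaled so that its nonzero entries have modulus at least one. For the pattern of $c^s$ this gives
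$$\|c^s\|\le\sum_i|c_i^s|\le\langle v,c^s\rangle\le\|v\|\,\|P_Vc^s\|.\qquad\square$$

## 4. Convergence of the LT$_p$ method

Let $\bar x^s=s^{-1}\sum_{l=1}^sx^l$. Part 1) of the next theorem is essentially known (see [2], [10], [14]). We include its short proof for completeness.

**Theorem 4.1.** *Let* **A** *and* **B** *hold. Then LT$_p$ converges in value in each of the following cases:*

*1) $p\ge2$;*

*2) $p\le0$;*

*3) $0<p<1$ and* **A′** *holds.*

*In case 1), $\operatorname{dist}(x^s,X^*)\to0$. In cases 2) and 3), $\operatorname{dist}(\bar x^s,X^*)\to0$.*

*Proof.* It is enough to show that $u^s=x^s$, respectively $u^s=\bar x^s$, satisfies
$$\limsup f(u^s)\le\bar d,\qquad\liminf c_i(u^s)\ge0,\quad i=1,\dots,q.\tag{4.1}$$
Indeed, $f^*\le L(u^s,\lambda^*)$ then gives $\bar d=f^*$. Moreover, the nonnegative convex function $Q=\max\{f-f^*,-c_1,\dots,-c_q\}$ has the zero set $X^*$, so its level sets are bounded. Since $Q(u^s)\to0$, we get $\operatorname{dist}(u^s,X^*)\to0$.

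1) If $c_i^s<0$, then (3.1) gives $\lambda_i^s-\lambda_i^{s-1}\ge kM^{-1}\Lambda^{2-p}|c_i^s|$. By Lemma 3.1, $\liminf c_i^s\ge0$. Now (3.6) shows that $\{c^s\}$ is bounded. Hence $\langle\lambda^s,c^s\rangle\to0$, and $f(x^s)\to\bar d$ by (3.3).

2), 3) We first show that $t_i^s\to0$. For $p\le0$ this follows from part 2) of Lemma 3.1 and
$$|c_i^s|\,|\lambda_i^s-\lambda_i^{s-1}|=k^{-1}(\lambda_i^{s-1})^p\,|t_i^s|\,|\psi'(t_i^s)-1|\ge k^{-1}\Lambda^p\,|t_i^s|\,|\psi'(t_i^s)-1|.$$
In case 3) the sequence $\{c^s\}$ is bounded and $1-p>0$, so the claim follows from part 3) of that lemma.

Put $w_i^s=(\lambda_i^s)^{p-1}$ and $\kappa=k(p-1)\psi''(0)>0$. Since $w_i^{s-1}t_i^s=kc_i^s$, we have
$$w_i^s-w_i^{s-1}=w_i^{s-1}\big(\psi'(t_i^s)^{p-1}-1\big)=(\kappa+o(1))\,c_i^s.\tag{4.2}$$
By (3.6), for large $s$,
$$\langle z,w^s-w^{s-1}\rangle\le C-\tfrac12\kappa\eta\|c^s\|.$$
Since $\langle z,w^s\rangle\ge0$, summation gives $\sum_{l\le s}\|c^l\|=O(s)$. Therefore the arithmetic means of any sequence of size $o(1+\|c^s\|)$ tend to zero. Using (4.2), (3.3) and Lemma 3.1, we obtain
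$$c_i(\bar x^s)\ge\frac1s\sum_{l=1}^sc_i^l=\frac{w_i^s-w_i^0}{\kappa s}+o(1),\qquad f(\bar x^s)\le\frac1s\sum_{l=1}^s\big(d(\lambda^l)+\langle\lambda^l,c^l\rangle\big)\to\bar d.$$
As $w_i^s>0$, this proves (4.1). □

## 5. Problems on which the LT$_p$ method fails

We call the problem $\min\{f(x)\mid x\in\mathbb R^q_+\}$, with $c(x)=x$, a *trap* if:

1) $f$ is convex and $C^\infty$ on $\mathbb R^q$, $f(0)=1$ and $\nabla f(0)\in\mathbb R^q_{++}$;

2) for every $\lambda^0$ in some nonempty open set, $\lambda^s\to0$, $d(\lambda^s)\to0$ and $f(x^s)\to0$, and all $x^s$ lie in a half-space at a positive distance from $\mathbb R^q_+$.

A trap satisfies **A** and **B**. Its unique solution is $x^*=0$, with $f^*=1$. All constraints are active there, with independent gradients and positive multipliers, so the standard second order optimality conditions hold. Nevertheless, neither the primal iterates nor any averages of them approach the feasible set.

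For $c(x)=x$ the function $\mathcal L(\cdot,\lambda')$ is strictly convex. Hence the step from $\lambda'$ produces $(x,\lambda)$ if and only if
$$\lambda=\nabla f(x),\qquad\lambda_i=U(\lambda_i',x_i),\quad i=1,\dots,q.\tag{5.1}$$
We will prescribe the iterates and then construct $f$. Write $x=(\xi,y)\in\mathbb R\times\mathbb R^r$, where $r=q-1$. The variable $\xi$ will decrease slowly and serve as a clock, while the constraints on $y$ are violated in turn.

We begin with the clock. For $u>0$ the equation $v=U(u,v)$ has a unique solution $v=\Theta(u)\in(0,u)$, because $\partial U/\partial c<0$ and $U(u,0)=u$. With $t=ku^{1-p}\Theta(u)\in(0,ku^{2-p})$, the implicit function theorem gives
$$\Theta'(u)=\frac{\psi'(t)+(1-p)t\psi''(t)}{1-ku^{2-p}\psi''(t)}.$$
For $p<2$ this tends to one as $u\to0$. For $p=2$ the map $\Theta$ is linear. In either case choose $\xi_0\in(0,1)$ such that $\Theta'>0$ on $(0,\xi_0]$, and choose $\zeta_0\in(\Theta(\xi_0),\xi_0)$. Put
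$$\xi_s=\Theta(\xi_{s-1}),\quad\zeta_s=\Theta(\zeta_{s-1}),\quad I_s=(\zeta_s,\xi_s),\quad\delta_s=\zeta_s-\xi_{s+1}.$$
Then $\xi_{s+1}<\zeta_s<\xi_s$, $\xi_s\to0$ and $\Theta(I_{s-1})=I_s$. By the mean value theorem,
$$\delta_{s+1}/\delta_s\to1\qquad\text{if }p<2.\tag{5.2}$$

A *schedule* is a pair of sequences $\mu^s\in\mathbb R^r_{++}$, $s\ge0$, and $y^s\in\mathbb R^r$, $s\ge1$, with $\mu_i^s=U(\mu_i^{s-1},y_i^s)$.

Let $\theta$ be the convolution of $\max\{t,0\}$ with an even $C^\infty$ probability density supported in $[-1,1]$. It is convex, $0\le\theta'\le1$, and its higher derivatives are bounded. Also $\theta(t)\ge\max\{t,0\}$, with equality for $|t|\ge1$.

**Lemma 5.1.** *Let $p\le2$. Suppose that a schedule has $\{y^s\}$ bounded, $\langle e,y^s\rangle=-1$ for all $s$, and*
$$\sum_s\big(\|\mu^s\|+\|\mu^{s+1}\|\big)\delta_s^{-j}<\infty\qquad\text{for all }j\ge0.\tag{5.3}$$
*Then there is a trap with $r+1$ constraints that satisfies* **A′**.

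*Proof.* Take $R>\sup_s\|y^s\|$. The open set $Y=\{y:\|y\|<R,\ \langle e,y\rangle<-3/4\}$ contains all $y^s$. Put
$$\varepsilon_s=R\big(\|\mu^s\|+\|\mu^{s+1}\|\big),\qquad b_s(\xi)=4(\xi-\xi_{s+1})/\delta_s-2,$$
$$g(\xi,y)=\sum_{l\ge N}\varepsilon_l\,\theta\Big(b_l(\xi)+\varepsilon_l^{-1}\langle\mu^l-\mu^{l+1},y\rangle\Big).$$
The argument of $\theta$ is affine, with gradient of norm at most $4/\delta_l+1/R$. By (5.3), the series and all its derivatives converge locally uniformly. So $g$ is convex and $C^\infty$. Choose $N\ge1$ such that $16\max\theta''\sum_{l\ge N}\varepsilon_l\delta_l^{-2}\le1$. Then $\frac12\xi^2-g(\xi,0)$ is convex, and so is
$$f(\xi,y)=\tfrac12\xi^2-g(\xi,0)+g(\xi,y)+\theta\big(1+\xi+4\langle e,y\rangle\big)+\theta\big(\|y\|^2-R^2-1\big).$$
Since $|g(\xi,y)-g(\xi,0)|\le C\|y\|$, the level sets of $f$ are bounded. Since $b_l(0)<-2$ for all $l$, we have $f(0)=1$ and $\nabla f(0)=(1,4e)$.

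Let $s\ge N$ and $(\xi,y)\in I_s\times Y$. The last two terms of $f$ vanish, and $|\langle\mu^l-\mu^{l+1},y\rangle|\le\varepsilon_l$. Moreover, $b_l(\xi)>2$ for $l\ge s$, and $b_l(\xi)<-2$ for $l<s$. The difference $g(\xi,y)-g(\xi,0)$ therefore telescopes, and
$$f(\xi,y)=\tfrac12\xi^2+\langle\mu^s,y\rangle\qquad\text{on }I_s\times Y.\tag{5.4}$$

Start from the multiplier $(u_{N-1},\mu^{N-1})$ with any $u_{N-1}\in I_{N-1}$, and number the steps from $N$. Put $u_s=\Theta(u_{s-1})\in I_s$. By (5.1) and (5.4),
$$x^s=(u_s,y^s),\qquad\lambda^s=(u_s,\mu^s).$$
Thus $\lambda^s\to0$, $f(x^s)\to0$ and $d(\lambda^s)=-u_s^2/2\to0$.

Finally, replace $\mu^{N-1}$ by a nearby vector $\mu'$. Since $\partial U/\partial c\ne0$, there is $y'\in Y$ with $U(\mu_i',y_i')=\mu_i^N$ for all $i$. The first step then gives the same $\lambda^N$, and the later iterates do not change. All primal iterates satisfy $\langle e,y\rangle\le-3/4$. □

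For $1<p<2$ and $\alpha\ge1$ we define
$$\sigma=1+\alpha(p-1),\qquad\Gamma=(2-p)\,\sigma^{q-2}.\tag{5.5}$$

**Theorem 5.1.** *Let $\psi\in\Psi$ and $k>0$.*

*1) If $1<p<2$, $\psi'(t)=O(t^{-\alpha})$ as $t\to\infty$, and $\Gamma>1$, then there is a trap with $q$ constraints that satisfies* **A′**.

*2) For every $p\in[1,2)$ there is a trap that satisfies* **A′**.

*Proof.* Put
$$y_i^s=-r\ \text{ if }s\equiv i\pmod r,\qquad y_i^s=1\ \text{ otherwise}.\tag{5.6}$$
Then $\langle e,y^s\rangle=-1$. By (5.2) and Lemma 5.1, it is enough to make $\mu^s$ tend to zero at least geometrically.

1) The inequality $\Gamma>1$ implies $r=q-1\ge2$. For $0<u\le1$, the hypothesis and (3.1) give
$$U(u,1)\le Cu^\sigma,\qquad U(u,-r)\le Cu^{2-p}.$$
In $r$ consecutive steps each multiplier undergoes $r-1$ updates of the first kind and one of the second. A sufficiently small value $u$ is therefore mapped to at most $Cu^\Gamma\le u/2$, and the intermediate values are at most $Cu^{2-p}$. So any sufficiently small $\mu^0$ will do.

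2) For $p>1$, apply 1) with $\alpha=1$, which is allowed by $2^0$, and with $q$ large. For $p=1$, each multiplier is multiplied in $r$ steps by
$$\psi'(-kr)\,\psi'(k)^{r-1}\le(1+kr/m)\,\psi'(k)^{r-1}.$$
This factor is less than one for large $r$. □

**Remark 5.1.** *At $p=2$ property $4^0$ cannot be dropped. The log-sigmoid and CHKS transformations of [10], taken without quadratic extrapolation, satisfy $1^0$–$3^0$ and $\psi'<2$. For them $U(u,-2)\le2u$ and $U(u,1)\le Cu^2$. With $r=2$ and small $\mu^0$, the schedule (5.6) makes $\mu^s$ decay faster than any geometric sequence. Since $\delta_s$ is geometric, (5.3) holds. Neither the clock nor Lemma 5.1 uses $4^0$, so these transformations have traps with three constraints.*

For $0<p<1$, Theorem 4.1 rules out traps that satisfy **A′**. We use an unbounded, self-similar schedule instead.

**Theorem 5.2.** *For every $\psi\in\Psi$, $k>0$ and $p\in(0,1)$ there is a trap.*

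*Proof.* 1) We construct the schedule. Let $\omega=\psi'(1)\in(0,1)$. For $r\ge3$ define $T>0$ by $\psi'(-T)=\omega^{2-r}$. By (3.1), $T$ exists and $T\ge m(\omega^{2-r}-1)$. Since $p<1$, we can fix $r$ so that
$$T>r\omega^{-rp}.\tag{5.7}$$
Let $\gamma=\omega^{1/r}$ and $\beta=\gamma/\omega\in(1,\omega^{-1})$. Define $r$-periodic sequences $v_j$ and $\tau_j$, $j\in\mathbb Z$, by
$$v_j=\beta^j\quad(0\le j<r),\qquad\tau_0=-T,\qquad\tau_j=1\quad(0<j<r),$$
and put
$$\mu_i^s=\gamma^sv_{i-s},\qquad y_i^{s+1}=k^{-1}\tau_{i-s}(\mu_i^s)^{p-1}.$$
The ratio $\mu_i^{s+1}/\mu_i^s$ equals $\gamma\beta^{r-1}=\omega^{2-r}$ if $i\equiv s\pmod r$, and it equals $\gamma/\beta=\omega$ otherwise. In both cases it is $\psi'(\tau_{i-s})$, so we have a schedule.

For $l,s\ge0$,
$$\langle\mu^l,y^{s+1}\rangle=k^{-1}\gamma^{\,l-(1-p)s}\sum_{j=0}^{r-1}\tau_j\beta^{j(p-1)}v_{j+s-l}.$$
We have $v_{j+1}\le\beta v_j$ for all $j$. Hence the sum is at most
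$$v_{s-l}\Big(-T+\sum_{j=1}^{r-1}\beta^{jp}\Big),$$
which is negative by (5.7). The sum takes finitely many values, so
$$-C\gamma^{\,l-(1-p)s}\le\langle\mu^l,y^s\rangle\le-C^{-1}\gamma^{\,l-(1-p)s},\qquad l\ge0,\ s\ge1.\tag{5.8}$$

2) We choose the tangent planes of $f$. Put $x^s=(\xi_s,y^s)$ and
$$F_s(\xi,y)=\xi_s\xi-\tfrac12\xi_s^2+\langle\mu^s,y\rangle,\qquad\chi(\xi,y)=\exp\big(\xi+\langle\mu^0,y\rangle\big),$$
$$\varepsilon_s=\tfrac14\min_{l\ne s}(\xi_s-\xi_l)^2.$$
Then $\frac14\min\{\delta_{s-1},\delta_s\}^2\le\varepsilon_s\le\frac14\xi_s^2$. By (5.2), $\varepsilon_s$ tends to zero more slowly than any geometric sequence. In view of (5.8) and $0<p<1$, there is $N\ge1$ such that
$$|\langle\mu^s,y^s\rangle|<\varepsilon_s,\qquad2\chi(x^s)<\varepsilon_s\qquad\text{for }s\ge N.$$
For $s\ge N$ and $l\ne s$ we have $\langle\mu^l,y^s\rangle<0$ and $\frac12(\xi_s-\xi_l)^2\ge\varepsilon_s+\varepsilon_l$. Therefore
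$$F_s(x^s)-F_l(x^s)=\tfrac12(\xi_s-\xi_l)^2+\langle\mu^s-\mu^l,y^s\rangle>\varepsilon_l,\qquad F_s(x^s)>\varepsilon_s>2\chi(x^s).\tag{5.9}$$

3) We take a smooth maximum of $\chi$ and the $F_l$. For $h>0$ let
$$G(x,h)=\theta\Big(\frac{4\chi(x)}h-3\Big)+\sum_{l\ge N}\theta\Big(1+\frac{2(F_l(x)-h)}{\varepsilon_l}\Big).$$
The first term vanishes for $h\ge2\chi(x)$, and the $l$-th term vanishes for $h\ge F_l(x)+\varepsilon_l$. Since $F_l+\varepsilon_l\to0$ locally uniformly, the sum is locally finite, so $G$ is $C^\infty$. It is convex, because $\chi/h$ is the exponential of a convex function.

For fixed $x$, the function $G(x,\cdot)$ decreases from $+\infty$ to $0$, and its derivative is negative wherever $G>0$. Thus $G(x,f(x))=1$ defines a $C^\infty$ function $f$. Its epigraph is $\{G\le1\}$, so $f$ is convex.

By (5.9) and local finiteness, $f=F_s$ near $x^s$ for $s\ge N$. Since $F_l(0)+\varepsilon_l<0$ and $\chi(0)=1$, we also have $f=\chi$ near the origin. Hence $f(0)=1$ and $\nabla f(0)=(1,\mu^0)$.

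4) By (5.1), the method started from $(\xi_{N-1},\mu^{N-1})$ generates $x^s$ and $\lambda^s=(\xi_s,\mu^s)$ for $s\ge N$. We have $\lambda^s\to0$, $f(x^s)\to0$ and $d(\lambda^s)=-\xi_s^2/2\to0$.

For a nearby starting vector $\lambda'$, the equations $U(\lambda_i',x_i)=\lambda_i^N$ have a solution near $x^N$, where $\nabla f=\lambda^N$. So only the first primal iterate changes. By (5.8), the value $\langle\mu^0,y\rangle$ stays below a negative constant at all primal iterates. □

**Remark 5.2.** *The start $\lambda^0=e$ used in [10] does not prevent failure. In the open set of a trap, choose $\lambda^0$ with $(\lambda_i^0)^p=K_i/K$, where $K_i$ and $K$ are positive integers. Multiply $f$ by $K$, and replace the $i$-th constraint by $K_i$ copies of $(\lambda_i^0)^{1-p}x_i\ge0$. At the multipliers $\lambda_i/\lambda_i^0$ the new LT equals $K\mathcal L(x,\lambda)$, and the arguments of $\psi$ are unchanged. Starting from $e$, the method therefore generates the same primal sequence.*

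## 6. Admissible exponents and the number of constraints

Theorems 4.1, 5.1 and 5.2 together give the classification.

**Theorem 6.1.** *Let $\psi\in\Psi$, $k>0$ and $p\in\mathbb R$.*

*1) LT$_p$ converges in value on all problems (P) satisfying* **A** *and* **B** *if and only if $p\le0$ or $p\ge2$.*

*2) LT$_p$ converges in value on all problems (P) satisfying* **A′** *and* **B** *if and only if $p<1$ or $p\ge2$.*

The traps of Theorem 5.1 use more and more constraints as $p$ approaches $2$. For transformations with power decay this is unavoidable under **A′**, and $\Gamma=1$ is the dividing line.

**Theorem 6.2.** *Let $\psi\in\Psi$, $k>0$ and $1<p<2$. Suppose that $C^{-1}t^{-\alpha}\le\psi'(t)\le Ct^{-\alpha}$ for $t\ge1$, and let $\Gamma$ be given by (5.5).*

*1) If $\Gamma<1$, then LT$_p$ converges in value on every problem with $q$ constraints that satisfies* **A′** *and* **B**, *whatever the number of variables.*

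*2) If $\Gamma>1$, then it fails to converge in value on some such problem.*

*Proof.* Part 2) is contained in Theorem 5.1. To prove 1), suppose that $\bar d<f^*$. By Lemma 3.1, $\{c^s\}$ is bounded and $\langle\lambda^s,c^s\rangle\to0$. On the segment from $\lambda^*$ to $\lambda^1$ choose $z\in\mathbb R^q_{++}$ with $d(z)\ge\bar d+2\eta$ for some $\eta>0$. By (3.4),
$$\limsup\,\langle c^s,z\rangle\le-2\eta.\tag{6.1}$$

Let $h_s=\max_l\lambda_l^s/z_l$, and let this maximum be attained at $j(s)$. We claim that
$$\liminf\,\langle c^s,\lambda^s\rangle/h_s\ge0.\tag{6.2}$$
This is clear if $\inf h_s>0$. Otherwise zero is a limit point of $\{\lambda^s\}$, and $d(0)\ge\bar d$ by upper semicontinuity. Then (3.4) with $\lambda=0$ gives $\langle c^s,\lambda^s\rangle\ge0$ for all $s$, which proves (6.2).

By (6.1) and (6.2), $\langle c^s,z-\lambda^s/h_s\rangle\le-\eta$ for large $s$. The $l$-th entry of $z-\lambda^s/h_s$ lies in $[0,z_l]$, and the entry $j(s)$ is zero. So there is an index $i(s)\ne j(s)$ with
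$$c^s_{i(s)}\le-\varepsilon,\qquad\varepsilon=\eta/\langle e,z\rangle.$$
For $q=1$ this is already a contradiction, so let $q\ge2$. By Lemma 3.1, $\lambda^{s-1}_{i(s)}\to0$.

The sequences $\{c^s\}$ and $\{\lambda^s\}$ are bounded. The lower bound on $\psi'$ and (3.1) therefore give a constant $\gamma>0$ such that, for large $s$,
$$\lambda_l^s\ge\gamma(\lambda_l^{s-1})^\sigma\quad\text{for all }l,\qquad\lambda^s_{i(s)}\ge\gamma\big(\lambda^{s-1}_{i(s)}\big)^{2-p}.$$
Put $v_l^s=\ln(Kz_l/\lambda_l^s)$. Take $K$ so large that $v_l^s\ge1$ and $\gamma(Kz_l)^{\sigma-1}\ge1$ for all $l$ and $s$. Since $v^{s-1}_{i(s)}\to\infty$, we obtain
$$v_l^s\le\sigma v_l^{s-1}\quad\text{for all }l,\qquad v^s_{i(s)}\le(2-p+o(1))\,v^{s-1}_{i(s)}.$$

Consider $\Pi_s=\max_j\prod_{l\ne j}v_l^s\ge1$. The smallest of the $v_l^s$ has the index $j(s)$, so the maximum is attained at $j=j(s)$. The remaining factors are the one with index $i(s)$ and $q-2$ others. Hence
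$$\Pi_s\le(\Gamma+o(1))\prod_{l\ne j(s)}v_l^{s-1}\le(\Gamma+o(1))\,\Pi_{s-1}.$$
As $\Gamma<1$, this gives $\Pi_s\to0$, a contradiction. □

For $\psi(t)=\ln(1+t)$ with quadratic extrapolation we have $\alpha=1$ and $\Gamma=(2-p)p^{q-2}$. Under **A′** and **B**, the smallest number of constraints that permits failure is four for $p=1.5$ and nine for $p=1.99$.

## 7. Concluding remarks

The square in the rule of [10] is the smallest positive power that guarantees convergence in value under **A** and **B**. No choice of $\psi\in\Psi$ or of a fixed $k$ makes a smaller positive power safe. The constant rule $k_i=k$, on the other hand, is safe for the whole class $\Psi$.

Our traps depend on $\psi$, $p$ and $k$. They do not conflict with local results in which $k$ is chosen large for a given problem.

Three questions remain open. First, Theorem 6.2 does not decide the case $\Gamma=1$. Second, we have not determined the smallest number of constraints that permits failure for $0<p<1$. Third, our objectives are $C^\infty$ but not analytic, and we do not know whether the same failure can occur for a linear program.
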